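\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\title{Central Limit Theorems for Barron Maps:\\ A Dimension-Free Coupling under Moment Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
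\maketitle

\begin{abstract}
Let $S_n$ be a normalized sum of independent centered random vectors that have a common covariance and satisfy $L_4$--$L_2$ moment equivalence, and let $Z$ be the corresponding Gaussian vector. For every Barron map $B$, that is, an integral of Lipschitz ridge functions with values in a Hilbert space, we show that the quadratic Wasserstein distance between $B(S_n)$ and $B(Z)$ is $O(n^{-1/2}\log n)$ times the Barron norm. The constant depends only on the moment equivalence constant, and not on the input dimension, the output dimension, or the number of ridge functions. The rate is optimal up to the logarithm. For even $p$, the same holds in the $p$-Wasserstein distance under $L_{p+2}$--$L_2$ equivalence. Under these assumptions we deduce one bound on $|\E f(S_n)-\E f(Z)|$, valid for all integrable Borel $f$, that adapts both to low intrinsic dimension and to smoothness in Barron's sense. This addresses a question of \citet{K23}.
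\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be independent centered random vectors in $\R^d$ with covariance $\Sigma$. Put $S_n=n^{-1/2}\sum_{i=1}^nX_i$ and let $Z\sim N(0,\Sigma)$. The error in the central limit theorem for a test function $f$ is
\[
\Delta_f:=|\E f(S_n)-\E f(Z)|.
\]
The classical bounds that cover all Borel functions \citep[Chapter 13]{BR10} grow polynomially with $d$, however simple $f$ may be. \citet{K23}, continuing \citet{BK23}, asks for a \emph{locally adaptive} bound: it should cover all Borel functions, and it should give the right rate when $f$ happens to be low-dimensional or smooth.

The main device in those two articles is to write $f$ as an integral of ridge functions $x\mapsto\psi(\ip wx)$ and to apply a univariate Berry--Esseen bound under the integral. No dimension appears. However, the argument rests on linearity of expectation, so it controls the mean of such a statistic and not its distribution. It does not pass to a nonlinear function of one or several such statistics.

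Wasserstein bounds have the opposite features. They control every Lipschitz function, but they pay for the dimension. For $\Sigma=I_d$ and bounded fourth moments of the marginals, the bound of \citet{Bo20} is $\W_2(S_n,Z)\lesssim d/\sqrt n$; see also \citet{Zh18} and \citet{EMZ20}. Recent work gives refined fourth moment bounds that extend to Hilbert space \citep{FSWW26,Ru26} and bounds for martingales \citep{FKS26}. These results measure the displacement of $S_n$ itself, or of a linear image of it. For the statistic
\begin{equation}\label{eq:example}
B(x)=\frac1d\sum_{j=1}^d|x_j|,
\end{equation}
whose Lipschitz constant is $d^{-1/2}$, the bound of \citet{Bo20} gives $\W_2(B(S_n),B(Z))\lesssim\sqrt{d/n}$. A better estimate of $\W_2(S_n,Z)$ cannot remove the dimension here, because $d^{-1/2}\W_2(S_n,Z)$ can stay bounded away from zero (Proposition~\ref{prop:lower}).

We prove that an integral representation controls the whole distribution, at the univariate rate up to a logarithm. If $B$ is an integral of Lipschitz ridge functions with values in any separable Hilbert space, and $\E\ip u{X_i}^4\le L(u^\top\Sigma u)^2$ for all $u$ and $i$, then
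\begin{equation}\label{eq:intro}
\W_2\big(B(S_n),B(Z)\big)\le C\sqrt L\,\|B\|_\Sigma\,\frac{\log n}{\sqrt n},\qquad n\ge2.
\end{equation}
Here $C$ is absolute and $\|B\|_\Sigma$ is the total weight of the representation. For \eqref{eq:example} with $\Sigma=I_d$, this weight is at most one in every dimension. Up to the logarithm, the identity map in \eqref{eq:intro} recovers the rate $d/\sqrt n$, and taking means recovers the dimension-free rate for integrals of ridge functions. The new content is the nonlinear case. Since \eqref{eq:intro} provides a coupling, any function may be applied after $B$, and optimizing over $B$ gives a locally adaptive bound for Borel functions (Theorem~\ref{thm:adaptive}).

For particular statistics more precise results are known. For example, probabilities of centered Euclidean balls converge at the rate $n^{-1}$ under spectral conditions \citep{GZ14,NSSU26}. Such results use the quadratic structure of the statistic, whereas our ridge profiles are arbitrary Lipschitz functions.

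\paragraph{Organization.} Section~\ref{sec:prelim} defines Barron maps and lists examples. Section~\ref{sec:main} states the coupling theorem, the bound for Borel functions, and lower bounds. Section~\ref{sec:expansions} presents the expansions behind the coupling. Section~\ref{sec:discussion} discusses what remains open. Proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the norm of a Euclidean or Hilbert space, $\|U\|_p=(\E|U|^p)^{1/p}$, and $\W_p(U,V)$ for the infimum of $\|U-V\|_p$ over all couplings. The operator, Hilbert--Schmidt and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_\HS$ and $\|\cdot\|_*$.

\begin{definition}
Let $H$ be a separable real Hilbert space. A map $B:\R^d\to H$ is a \emph{Barron map} if
\begin{equation}\label{eq:barron}
B(x)=B(0)+\int_\Theta\psi_\theta(\ip{w_\theta}x)\,\mu(d\theta).
\end{equation}
Here $\mu$ is a $\sigma$-finite positive measure, the vectors $w_\theta\in\R^d$ and the Lipschitz functions $\psi_\theta:\R\to H$ depend measurably on $\theta$, $\psi_\theta(0)=0$, and $\int\Lip(\psi_\theta)|w_\theta|\,d\mu<\infty$. Its \emph{Barron norm} is the seminorm
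\[
\|B\|_\Sigma:=\inf\int_\Theta\Lip(\psi_\theta)\,|\Sigma^{1/2}w_\theta|\,\mu(d\theta),
\]
the infimum being over all such representations.
\end{definition}

This is a vector-valued version, with arbitrary Lipschitz profiles, of the classes studied by \citet{Ba93} and \citet{EW22}. Compositions of Barron functions appear in \citet{LGMRA17}. Maps can be stacked, since $\|(B_1,B_2)\|_\Sigma\le\|B_1\|_\Sigma+\|B_2\|_\Sigma$. The basic examples are the following.

\paragraph{Linear maps.} Let $B(x)=Mx$. Write $Mx=\sum_ja_j\ip{M^\top a_j}x$, where $(a_j)$ is an orthonormal basis of left singular vectors of $M\Sigma^{1/2}$. This gives $\|B\|_\Sigma\le\|M\Sigma^{1/2}\|_*$. A list of $k$ linear forms of unit variance has norm at most $k$.

\paragraph{Fourier integrals.} Let $f(x)=\int e^{i\ip\omega x}\check f(\omega)\,d\omega$ be real, with $\int(1+|\omega|)|\check f(\omega)|\,d\omega<\infty$. Using shifted cosines as profiles gives $\|f\|_\Sigma\le\int|\Sigma^{1/2}\omega|\,|\check f(\omega)|\,d\omega$.

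\paragraph{Norms.} If $N(x)=\int|\ip{w_\theta}x|\,\mu(d\theta)$ is finite for all $x$, then $\|N(\cdot-a)\|_\Sigma\le\sqrt{\pi/2}\,\E N(Z)$ for every $a$. Both the $\ell_1$ norm and the Euclidean norm have this form.

\paragraph{Hidden layers.} Let $B(x)=M_2\sigma(M_1x+b)$, where the $1$-Lipschitz function $\sigma:\R\to\R$ acts coordinatewise. The Cauchy--Schwarz inequality gives $\|B\|_\Sigma\le\|M_1\Sigma^{1/2}\|_\HS\|M_2\|_\HS$.

\section{Couplings and Adaptive Bounds}\label{sec:main}
Throughout, $p\ge2$ is an even integer and $n\ge2$. Our assumption is that, for some $\kappa\ge1$ and all $i\le n$ and $u\in\R^d$,
\begin{equation}\label{eq:assume}
\E X_i=0,\qquad \E X_iX_i^\top=\Sigma,\qquad \|\ip u{X_i}\|_{p+2}\le\kappa\,|\Sigma^{1/2}u|.
\end{equation}
For $p=2$ this is the $L_4$--$L_2$ equivalence used in Section 4.1 of \citet{K23}, with $L=\kappa^4$. The order $p+2$ is the one in the univariate $\W_p$ bounds of \citet{Ri09} and \citet{Bob18}. The matrix $\Sigma$ may be singular and the $X_i$ may be lattice valued.

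\subsection{Barron maps}
\begin{theorem}\label{thm:main}
Let $X_1,\ldots,X_n$ be independent and satisfy \eqref{eq:assume}. Then every Barron map $B$ satisfies
\[
\W_p\big(B(S_n),B(Z)\big)\le\delta_n\|B\|_\Sigma,\qquad\text{where}\quad\delta_n:=C_p\,\kappa^2\,\frac{\log n}{\sqrt n}
\]
and $C_p$ depends only on $p$.

Suppose instead that $(X_i)$ is adapted to a filtration $(\mathcal F_i)$ and that \eqref{eq:assume} holds almost surely for the conditional law of $X_i$ given $\mathcal F_{i-1}$, with deterministic $\Sigma$ and $\kappa$. Then the same bound holds with $(\log n)^{3/2}$ in place of $\log n$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The coupling is allowed to depend on $B$. We claim no improvement over the works cited above when $B$ is linear.

\subsection{Borel functions}
For a Borel function $f:\R^d\to\R$, define its oscillation relative to $B$ by
\[
\Omega_{f,B}(z):=\sup_{x\in\R^d}\big\{|f(x)-f(z)|-|B(x)-B(z)|^p\big\}.
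\]
This function is nonnegative and universally measurable.

\begin{theorem}\label{thm:adaptive}
In either setting of Theorem~\ref{thm:main}, with the corresponding $\delta_n$, let $f$ be any Borel function such that $f(S_n)$ and $f(Z)$ are integrable. Then
\begin{equation}\label{eq:adaptive}
\Delta_f\le\inf_B\big\{\E\,\Omega_{f,B}(Z)+(\delta_n\|B\|_\Sigma)^p\big\},
\end{equation}
where $B$ ranges over all Barron maps. The infimum has the following properties.
\begin{enumerate}
\item[(a)] If $|f(x)-f(z)|\le|B(x)-B(z)|^\beta$ for all $x,z$, for some Barron map $B$ and $\beta\in(0,1]$, it is at most $2(\delta_n\|B\|_\Sigma)^\beta$.
\item[(b)] If $f=\mathbf 1\{B\in E\}$ for a Barron map $B$ and a Borel set $E\subset H$, and $\mathbb P(\operatorname{dist}(B(Z),\partial E)\le\varepsilon)\le a\varepsilon$ for all $\varepsilon>0$, it is at most $2(a\delta_n\|B\|_\Sigma)^{p/(p+1)}$.
\item[(c)] If $f$ is bounded and almost surely continuous at $Z$, it tends to zero as $n\to\infty$ with $f$, $\Sigma$, $\kappa$ and $p$ fixed.
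\end{enumerate}
\end{theorem}

Part (a) is the adaptivity sought in \citet{K23}. If $f$ is a $1$-Lipschitz function of $k$ standardized linear forms, \eqref{eq:adaptive} is of order $k\log n/\sqrt n$, whatever $d$ is. If $f$ is a Fourier integral as in Section~\ref{sec:prelim}, it is of order $n^{-1/2}\log n\int|\Sigma^{1/2}\omega||\check f(\omega)|\,d\omega$. The same inequality covers functions of neither type, such as an arbitrary Lipschitz function of several linear forms, Fourier integrals and norms.

Part (b) gives a dimension-free Berry--Esseen bound for any real Barron statistic whose Gaussian counterpart has a bounded density. The exponent of $n$ approaches $-1/2$ as $p$ grows, and every $p$ is allowed for log-concave summands. The hidden layer example gives the following consequence.

\begin{corollary}\label{cor:net}
Let the $X_i$ be independent and satisfy \eqref{eq:assume} with $p=2$. Let $f_1(x)=M_1x+b_1$ and $f_{l}(x)=M_l\sigma_l(f_{l-1}(x))+b_l$ for $l\ge2$, where each $\sigma_l$ is $1$-Lipschitz and acts coordinatewise. For an absolute constant $C$, all widths, and every depth $D\ge2$,
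\[
\W_2\big(f_D(S_n),f_D(Z)\big)\le C\kappa^2\,\frac{\log n}{\sqrt n}\,\|M_1\Sigma^{1/2}\|_\HS\,\|M_2\|_\HS\prod_{l=3}^D\|M_l\|_\op .
\]
\end{corollary}

\subsection{Lower bounds}
\begin{proposition}\label{prop:lower}
There are absolute constants $c,C>0$ such that, for every $n\ge2$, each of the following occurs for some symmetric i.i.d.\ summands with $\Sigma=I_d$.
\begin{enumerate}
\item[(a)] For $d=1$ and any $L\in[1,n]$: $\E X_1^4=L$ and $\W_1(S_n,Z)\ge c\sqrt{L/n}$.
\item[(b)] For any $d\ge Cn$: $X_1$ is a mixture of two nondegenerate Gaussian laws, \eqref{eq:assume} holds for every $p$ with $\kappa\le C\sqrt p$, and $\W_1(|S_n|,|Z|)\ge c\sqrt{d/n}$.
\item[(c)] For $d=\lceil Cn\log n\rceil$: \eqref{eq:assume} holds with $p=2$ and $\kappa^4=3$, and $\W_1(S_n,Z)\ge c\sqrt d$.
\end{enumerate}
\end{proposition}

By (a), the powers of $n$ and $L$ in \eqref{eq:intro} are optimal. By (b), \eqref{eq:intro} is attained up to the logarithm by the Euclidean norm, whose Barron norm is $O(\sqrt d)$. Hence the order $\sqrt d/n$ found in \citet{K23} for the mean of $|S_n|$ does not extend, uniformly in $d$, to Lipschitz functions of $|S_n|$, even for smooth symmetric summands. By (c), \eqref{eq:intro} is also attained, up to a factor $(\log n)^{3/2}$, by the identity map in high dimension.

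\section{Expansions}\label{sec:expansions}
We prove Theorem~\ref{thm:main} by replacing one summand at a time in the presence of Gaussian noise. \citet{Zh18} and \citet{Bo20} treat a summand as a shift of that noise and expand the likelihood ratio. This requires the shift to have bounded length, which fails when the dimension is large compared with the number of Gaussian summands available. The next two propositions supply an expansion without this restriction.

Say that $B:\R^d\to\R^m$ is in \emph{standard form} if it is a finite sum
\[
B(z)=b+\sum_r\mu_r\psi_r(\ip{w_r}z),\qquad\mu_r\ge0,\quad\sum_r\mu_r=1,\quad|w_r|\le1,
\]
where $\psi_r\in C^2(\R;\R^m)$, $|\psi_r'|\le1$, and $\psi_r''$ is bounded. The size of $\psi_r''$ never enters our estimates. Say that $(\Phi,\rho)$ is \emph{admissible} if $\Phi\in C^2(\R^m)$, the function $\rho:\R^m\to(0,\infty)$ is $1$-Lipschitz, and
\[
|\nabla\Phi|\le\rho^{p-1},\qquad\|\nabla^2\Phi\|_\op\le\rho^{p-2}.
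\]
For such $B$ and $(\Phi,\rho)$, and for $G\sim N(0,I_d)$, set
\[
h(y)=\E\,\Phi(B(G+y)),\qquad\rho_0=\|\rho(B(G))\|_p,\qquad J=\lfloor\log_2d\rfloor+1.
\]

\begin{proposition}\label{prop:four}
Let $h_3$ be the Taylor polynomial of $h$ of degree three at zero. If a random vector $Y$ satisfies $\|\ip uY\|_{p+2}\le\eta|u|$ for all $u$, then
\[
\E|h(Y)-h_3(Y)|\le C_pJ\eta^4\big\{(\rho_0+\eta)^{p-1}+(\rho_0+\eta)^{p-2}\big\}.
\]
\end{proposition}

\begin{proposition}\label{prop:three}
If $T$ is a symmetric trilinear form with $|T[u,v,w]|\le|u||v||w|$, then
\[
|\ip T{\nabla^3h(0)}|\le C_p\sqrt J\,\rho_0^{p-1}.
\]
\end{proposition}

In Proposition~\ref{prop:four}, the length of $Y$ may be of order $\eta\sqrt d\gg1$. The function $\Phi\circ B$ has only one controlled derivative, and yet the remainder is of order four. Two facts make this possible.

First, the matrix $\sum_r\mu_rw_rw_r^\top$ has trace at most one, so its $k$-th eigenvalue is at most $1/k$. We travel from $0$ to $Y$ through its eigenspaces in decreasing order. A derivative along the $k$-th eigenvector, of size $k^{-1/2}$, is then paired with a shift in only about $k$ coordinates, of size $\eta k^{1/2}$.

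Second, for even $p$ the function $|\nabla B(z)v|^p$ is a weighted sum of functions of at most $p$ linear forms. Each of them sees only a $p$-dimensional projection of the shift, and this projection is short even when the shift is long.

The last ingredient says that admissible functions detect $\W_p$.

\begin{proposition}\label{prop:dual}
Let $U,V$ be random vectors in $\R^m$ with finite $p$-th moments, and suppose that $\W:=\W_p(U,V)>0$. There is an admissible pair $(\Phi,\rho)$ with
\[
\|\rho(U)\|_p\le2\W\qquad\text{and}\qquad\E\Phi(V)-\E\Phi(U)\ge c_p\W^p,
\]
where $c_p>0$ depends only on $p$.
\end{proposition}

This is a weighted relative of the inequality between $\W_2$ and Zolotarev's ideal metric of order two. That inequality is due to Rio on the line \citep[see][]{Ri09} and to \citet{BB25} in higher dimensions. Our proof uses the regularization of \citet{LL86}.

\section{Discussion}\label{sec:discussion}
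Under moment equivalence, a ridge representation governs the law of a statistic and not only its mean, and this yields a bound for Borel functions that adapts to their structure. Several questions remain. We do not know whether the logarithm in Theorem~\ref{thm:main} is necessary. The proof uses \eqref{eq:assume} on the whole linear span of the ridge directions, and it would be useful to need it only along those directions. We have not treated unequal covariances or mixing sequences. Finally, we do not claim that \eqref{eq:adaptive} is sharp for each individual $f$. It does not use cancellation in the mean, and the exponent in Theorem~\ref{thm:adaptive}(b) is weaker than the known one for half-spaces and balls.

\newpage
\appendix
\noindent In the appendices, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $p$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use the three propositions of Section~\ref{sec:expansions}, which are proved in Appendices~\ref{app:four}--\ref{app:dual}.

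\paragraph{Reduction to standard form.} The $X_i$ lie in the range of $\Sigma$. Working in that subspace, replace $X_i$ by $\Sigma^{-1/2}X_i$ and $w_\theta$ by $\Sigma^{1/2}w_\theta$, so that $\Sigma=I$. Fix a representation \eqref{eq:barron} and discard the ridge functions that vanish identically. By rescaling and homogeneity, we may assume that $|w_\theta|=1$, $\Lip(\psi_\theta)=1$, and $\mu$ is a probability measure. We must then bound the distance by $\delta_n$.

We apply Maurey's sampling argument, as in \citet{Ba93}. Draw $\theta_1,\ldots,\theta_n$ independently from $\mu$, and let $\widehat B$ be given by \eqref{eq:barron} with their empirical measure in place of $\mu$. The Marcinkiewicz--Zygmund inequality in Hilbert space gives, for fixed $x$,
\[
\E|\widehat B(x)-B(x)|^p\lesssim n^{-p/2}\int|\ip{w_\theta}x|^p\,\mu(d\theta).
\]
Burkholder's inequality gives $\|\ip{w_\theta}{S_n}\|_p\lesssim\kappa$ in both settings of the theorem. Hence some realization satisfies
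\[
\|\widehat B(S_n)-B(S_n)\|_p+\|\widehat B(Z)-B(Z)\|_p\lesssim\kappa/\sqrt n.
\]
Replace $B$ by this realization and project the $X_i$ onto the span of its $n$ directions. Projecting $H$ onto a finite-dimensional subspace and mollifying the profiles changes $B(S_n)$ and $B(Z)$ by arbitrarily little in $L^p$. We may thus assume that $B$ is in standard form and $d\le n$, so that $J\lesssim\log n$. By Minkowski's inequality, for any random vectors $U,V$,
\begin{equation}\label{eq:crude}
\|B(U+V)-B(U)\|_p\le\sup_{|w|\le1}\|\ip wV\|_p.
\end{equation}

\paragraph{Independent summands.} Let $G_0,\ldots,G_n$ be standard Gaussian vectors. Let $\beta_i$ equal $2$ with probability $1/8$ and $0$ otherwise. Take all these variables independent of each other and of the $X_i$. Since $\E\beta_i^2=1/2$ and $\E\beta_i^3=1$, the vector
\[
X_i'=\beta_iX_i+G_i/\sqrt2
\]
has the same moments as $X_i$ up to order three. (Matching moments with a law that has a Gaussian component is a device from \citet{Zl20}.)

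Put $U_0=S_n+\kappa^2G_0/\sqrt n$. Define $U_1,\ldots,U_{2n}$ by first replacing the $X_i$ by the $X_i'$, one at a time, and then replacing the $X_i'$ by the $G_i$, one at a time. Let
\[
\W=\max_{l}\W_p(B(U_0),B(U_l)),\qquad\delta=\kappa^2\log n/\sqrt n .
\]
By \eqref{eq:crude}, removing $\kappa^2G_0/\sqrt n$ at both ends costs $O(\delta)$. It therefore suffices to show $\W\lesssim\delta$, and we may assume $\W\ge\delta$.

Apply Proposition~\ref{prop:dual} to $B(U_0)$ and to a $B(U_l)$ that attains the maximum. Since $\rho$ is $1$-Lipschitz, the resulting pair satisfies
\begin{equation}\label{eq:telescope}
\max_l\|\rho(B(U_l))\|_p\le3\W,\qquad\W^p\lesssim\sum_l\big|\E\Phi(B(U_l))-\E\Phi(B(U_{l-1}))\big|.
\end{equation}

Fix $l$. In distribution, $U_{l-1}=x+\sqrt tG+V/\sqrt n$ and $U_l=x+\sqrt tG+V'/\sqrt n$. Here $V,V'$ are the exchanged summands, the random vectors $x$, $G$ and $(V,V')$ are independent, and
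\[
nt=\kappa^4+\tfrac12(\min\{l,n\}-1)\ge\tfrac14(\kappa^4+l).
\]
By \eqref{eq:crude} and \eqref{eq:telescope}, $\|\rho(B(x+\sqrt tG))\|_p\lesssim\W$. Condition on $x$. The map $z\mapsto t^{-1/2}B(x+\sqrt tz)$ is in standard form, and the pair $(t^{-p/2}\Phi(\sqrt t\,\cdot),\,t^{-1/2}\rho(\sqrt t\,\cdot))$ is admissible.

Apply Proposition~\ref{prop:four} to these objects with $Y=V/\sqrt{nt}$ and with $Y=V'/\sqrt{nt}$. We can take $\eta\lesssim\kappa/\sqrt{nt}$, and then the $L^p$ norm of $\rho_0+\eta$ with respect to $x$ is $O(\W/\sqrt t)$. After multiplying by $t^{p/2}$ and averaging over $x$, the two remainders contribute at most a constant times
\[
J\kappa^4\left\{\frac{\W^{p-1}}{\sqrt n\,(nt)^{3/2}}+\frac{\W^{p-2}}{n\cdot nt}\right\}
\]
to the $l$-th term of \eqref{eq:telescope}. We have $\sum_{l\ge1}(\kappa^4+l)^{-3/2}\le2\kappa^{-2}$ and $\sum_{l\le2n}l^{-1}\lesssim\log n$. The remainders therefore add up to $O(\delta\W^{p-1}+\delta^2\W^{p-2})$.

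The Taylor terms of degree at most two have equal expectations for $V$ and $V'$. For $l\le n$, so do the cubic terms. By H\"older's inequality and \eqref{eq:assume}, $|\E\ip u{X_i}\ip v{X_i}\ip w{X_i}|\le\kappa^2|u||v||w|$. For $l>n$, Proposition~\ref{prop:three} therefore bounds the difference of the cubic terms by a constant times
\begin{equation}\label{eq:cubic}
\frac{\sqrt J\,\kappa^2\,\W^{p-1}}{\sqrt n\cdot nt}.
\end{equation}
Here $nt\ge n/4$, so these terms add up to $O(\delta\W^{p-1})$. Since $\W\ge\delta$, \eqref{eq:telescope} now gives $\W^p\lesssim\delta\W^{p-1}$, as required.

\paragraph{Martingale differences.} Use instead
\[
U_l=n^{-1/2}\Big(\kappa^2G_0+\sum_{i\le n-l}X_i+\sum_{i>n-l}G_i\Big),\qquad0\le l\le n,
\]
with the $G_i$ independent of $\mathcal F_n$. At step $l$, condition on $\mathcal F_{n-l}$ and take $nt=\kappa^4+l-1$. The argument is unchanged, except that \eqref{eq:cubic} is now incurred at every step. Its sum is $O(\kappa^2(\log n)^{3/2}n^{-1/2}\W^{p-1})$, which gives the second assertion.\qed

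\section{Proofs of Theorem~\ref{thm:adaptive} and Corollary~\ref{cor:net}}
Take an optimal coupling of $B(S_n)$ and $B(Z)$. Sampling $S_n$ and $Z$ from their conditional laws given these images extends it to a coupling of $S_n$ and $Z$. Taking expectations in
\[
|f(S_n)-f(Z)|\le\Omega_{f,B}(Z)+|B(S_n)-B(Z)|^p
\]
and using Theorem~\ref{thm:main} proves \eqref{eq:adaptive}.

For (a), take any $\varepsilon>\delta_n\|B\|_\Sigma$ and use the map $\varepsilon^{\beta/p-1}B$. Since $r^\beta-\varepsilon^{\beta-p}r^p\le\varepsilon^\beta$ for all $r\ge0$, both terms in \eqref{eq:adaptive} are at most $\varepsilon^\beta$.

For (b), note that $\Omega_{f,B/\varepsilon}(z)\le\mathbf 1\{\operatorname{dist}(B(z),\partial E)\le\varepsilon\}$. The infimum is thus at most $a\varepsilon+(\delta_n\|B\|_\Sigma/\varepsilon)^p$, and we optimize over $\varepsilon$.

For (c), take $B(x)=x/\varepsilon$. Then $\Omega_{f,B}\le2\sup|f|$, and $\Omega_{f,B}(z)\to0$ as $\varepsilon\to0$ at each continuity point $z$ of $f$. Let $n\to\infty$ and then $\varepsilon\to0$.

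For the corollary, apply Theorem~\ref{thm:main} to $f_2$. The map $f_D$ is a function of $f_2$ with Lipschitz constant at most $\prod_{l=3}^D\|M_l\|_\op$.\qed

\section{Proof of Proposition~\ref{prop:lower}}
(a) Let $X_1=\pm\sqrt L$ with probability $1/(2L)$ each, and $X_1=0$ otherwise. Then $S_n$ lies in a lattice of span $\sqrt{L/n}\le1$. The expected distance from $Z$ to this lattice is at least $c\sqrt{L/n}$.

(b) Let $X_i=R_iG_i$, with $G_i$ standard Gaussian and $R_i>0$ independent of $G_i$, where $R_i^2$ is uniform on $\{1/2,3/2\}$. Then $S_n$ has the law of $RZ$, where $R=(n^{-1}\sum_iR_i^2)^{1/2}$ is independent of $Z$. Khintchine's inequality gives $\E|R-1|\ge c/\sqrt n$. Also $\E R\le1$ and $\E\big||Z|-\sqrt d\big|\le\sqrt2$. The test function $r\mapsto|r-\sqrt d|$ gives
\[
\W_1(|S_n|,|Z|)\ge\sqrt d\,\E|R-1|-2\sqrt2,
\]
which proves the claim when $d\ge Cn$.

(c) Let $X_1$ be a symmetric vector of four-wise independent uniform signs, supported on at most $C'd^2$ points \citep{ABI86}. Then $\E\ip u{X_1}^4\le3|u|^4$, and $S_n$ takes at most $(C'd^2)^n$ values. If $c$ is small, the bound $(2\pi)^{-d/2}$ on the Gaussian density shows that every ball of radius $2c\sqrt d$ has Gaussian measure at most $e^{-d}$. If $C$ is large, then $(C'd^2)^ne^{-d}\le1/2$. So the expected distance from $Z$ to the support of $S_n$ is at least $c\sqrt d$.\qed

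\section{Proof of Proposition~\ref{prop:four}}\label{app:four}
Put $q=p+2$, $\bar\rho=\rho_0+\eta$ and $g=(\nabla\Phi)\circ B$. We abbreviate $\psi_r'(\ip{w_r}z)$ to $\psi_r'$, and likewise for $\psi_r''$. Take $G$ independent of $Y$. We write $\|\cdot\|_{G,s}$ for the $L^s$ norm in $G$ with $Y$ fixed, and $\|\cdot\|_{Y,s}$ for the $L^s$ norm in $Y$. The hypothesis on $Y$ is inherited by $MY$ whenever $\|M\|_\op\le1$. By Minkowski's inequality in $L^{q/2}$, every deterministic matrix $M$ satisfies
\begin{equation}\label{eq:HS}
\|MY\|_{Y,q}\le\eta\|M\|_\HS.
\end{equation}

\subsection{Spectral blocks}
Let $A=\sum_r\mu_rw_rw_r^\top$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$. Then $\tr A\le1$. For $1\le j\le J$, let $Q_j$ be the orthogonal projection onto the eigenvectors with indices in $[2^{j-1},2^j)$. Set $\Pi_0=0$ and
\[
\Pi_j=Q_1+\cdots+Q_j,\qquad\bar Q_j=I-\Pi_{j-1},\qquad\Lambda_j=\lambda_{2^{j-1}},\qquad\alpha_j=(2^j\Lambda_j)^{1/2}.
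\]
Since the eigenvalues decrease, $\sum_j\alpha_j^2\le4\tr A\le4$. Consequently,
\begin{equation}\label{eq:alpha}
\alpha_j\le2,\qquad\sum_j\alpha_j\le2\sqrt J,\qquad\sum_r\mu_r|Q_jw_r|\le(\tr Q_jA)^{1/2}\le\alpha_j.
\end{equation}
The Jacobian $\nabla B(z)$ is the product of the matrix with columns $\sqrt{\mu_r}\psi_r'$, whose Hilbert--Schmidt norm is at most one, and the matrix with rows $\sqrt{\mu_r}w_r^\top$. Hence $\|\nabla B(z)M\|_\HS\le\|A^{1/2}M\|_\op$ for every $M$. In particular, for every $z$,
\begin{equation}\label{eq:grad}
|\nabla B(z)y|\le|A^{1/2}y|,\qquad\|\nabla B(z)\bar Q_j\|_\HS^2\le\Lambda_j,\qquad\sum_r\mu_r|\nabla B(z)\bar Q_jw_r|^2\le\Lambda_j^2.
\end{equation}
The last bound is the case $M=\bar Q_jA^{1/2}$. With $\varrho(y)=\rho_0+|A^{1/2}y|$, it follows that
\begin{equation}\label{eq:rho}
\|\rho(B(G+y))\|_{G,p}\le\varrho(y),\qquad\|\varrho(MY)\|_{Y,q}\le\bar\rho\quad\text{if }\|M\|_\op\le1.
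\end{equation}

We integrate along the polygon through $\Pi_0Y,\ldots,\Pi_JY=Y$. On its $j$-th segment, for $t\in[0,1]$, write
\begin{equation}\label{eq:path}
y=(\Pi_{j-1}+tQ_j)Y,\qquad v=Q_jY,\qquad v'=Y-y.
\end{equation}
Both $v$ and $v'$ lie in the range of $\bar Q_j$, and $\|y\|_{Y,q}\le2^{j/2}\eta$.

\subsection{Long shifts}
For $u,y\in\R^d$, define
\[
D(u,y)=|y|\,\|\nabla B(G)u\|_{G,q}+\mathbf 1\{|y|>1\}\,\|\nabla B(G+y)u\|_{G,p}.
\]

\begin{lemma}\label{lem:shift}
For the vectors in \eqref{eq:path}, $\|D(v,y)\|_{Y,q/2}\lesssim\alpha_j\eta^2$ and $\|D(v',y)\|_{Y,q/2}\lesssim\eta^2$.
\end{lemma}

\begin{proof}
For $\rr=(r_1,\ldots,r_p)$, let $P_\rr$ be the projection onto the span of $w_{r_1},\ldots,w_{r_p}$, and set
\begin{equation}\label{eq:b}
b_\rr(z)=\prod_{i=1}^{p/2}\ip{\psi'_{r_{2i-1}}}{\psi'_{r_{2i}}}.
\end{equation}
This function depends only on $P_\rr z$, and $|b_\rr|\le1$. For fixed $u,y$, consider
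\[
\gamma(\tau):=\E|\nabla B(G+\tau y)u|^p=\sum_\rr\Big(\prod_{i=1}^p\mu_{r_i}\ip{w_{r_i}}u\Big)\E\,b_\rr(G+\tau P_\rr y).
\]
Differentiate the Gaussian density in the first expression and use H\"older's inequality with exponents $q/p$ and $q/2$. This gives $|\gamma^{(i)}(0)|\lesssim|y|^i\|\nabla B(G)u\|_{G,q}^p$ for $0\le i<p$. Differentiating the density in the second expression gives, for all $\tau$,
\[
|\gamma^{(p)}(\tau)|\lesssim\mathcal E^p:=\sum_\rr\Big(\prod_{i=1}^p\mu_{r_i}|\ip{w_{r_i}}u|\Big)|P_\rr y|^p.
\]
Taylor's formula for $\gamma(1)$, used when $|y|>1$, now yields
\begin{equation}\label{eq:D}
D(u,y)\lesssim|y|\,\|\nabla B(G)u\|_{G,q}+\mathcal E.
\end{equation}

Take $y$ as in \eqref{eq:path} and $u=MY$, where $M=Q_j$ or $M=\bar Q_j-tQ_j$. By Fubini's theorem, \eqref{eq:HS} and \eqref{eq:grad}, the $L^q$ norm in $Y$ of $\|\nabla B(G)u\|_{G,q}$ is at most $\eta\Lambda_j^{1/2}$. So the first term of \eqref{eq:D} has $L^{q/2}$ norm at most $\alpha_j\eta^2$.

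For the second term, omit the indices with $Mw_r=0$; if none remain, $\mathcal E=0$. Put
\[
\beta=\sum_r\mu_r|Mw_r|,\qquad\nu_r=\frac{\mu_r|Mw_r|}\beta,\qquad\nu_\rr=\prod_i\nu_{r_i},\qquad\xi_r=\frac{\ip{Mw_r}Y}{|Mw_r|}.
\]
H\"older's inequality for the product probability measure $(\nu_\rr)$, with exponents $q/2$ and $q/p$, gives
\[
\mathcal E\le\beta\Big(\sum_r\nu_r|\xi_r|^{q/2}\Big)^{2/q}\Big(\sum_\rr\nu_\rr|P_\rr y|^q\Big)^{1/q}.
\]
By Jensen's inequality and \eqref{eq:HS}, the last two factors have $L^q$ norms at most $\eta$ and $\sqrt p\,\eta$. Thus $\|\mathcal E\|_{Y,q/2}\lesssim\beta\eta^2$. Finally, $\beta\le1$ in both cases, and $\beta\le\alpha_j$ when $M=Q_j$, by \eqref{eq:alpha}.
\end{proof}

For a scalar or vector function $\phi$ of polynomial growth, define
\[
\Rem_1\phi(y)=\E\phi(G+y)-\E\phi(G),\qquad\Rem_2\phi(y)=\Rem_1\phi(y)-\E[\phi(G)\ip Gy],
\]
with expectations over $G$ only. These are the first two Taylor remainders of $y\mapsto\E\phi(G+y)$ at zero. Let $s>1$ be given by $1/s=(p-2)/p+2/q$. For $k=1,2$,
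\begin{equation}\label{eq:R}
|\Rem_k\phi(y)|\lesssim|y|^k\|\phi(G)\|_{G,s}+\mathbf 1\{|y|>1\}\,\E|\phi(G+y)|.
\end{equation}
For $|y|>1$ this follows by bounding each term separately. For $|y|\le1$, write $\E\phi(G+y)=\E[\phi(G)\ell_y]$ with $\ell_y=\exp(\ip Gy-|y|^2/2)$. In the space dual to $L^s$, the norms of $\ell_y-1$ and $\ell_y-1-\ip Gy$ are $O(|y|)$ and $O(|y|^2)$, and \eqref{eq:R} follows.

By \eqref{eq:R}, \eqref{eq:rho} and H\"older's inequality,
\begin{equation}\label{eq:RD}
|\phi|\le\rho(B)^{p-2}\prod_{i=1}^k|\nabla B\,u_i|\quad\Longrightarrow\quad|\Rem_k\phi(y)|\lesssim\varrho(y)^{p-2}\prod_{i=1}^kD(u_i,y).
\end{equation}

\subsection{Second order remainders}
\begin{lemma}\label{lem:g}
$\|\Rem_2g(Y)\|_{Y,q/p}\lesssim\sqrt J\,\eta^2\bar\rho^{\,p-2}$.
\end{lemma}

\begin{proof}
Integration along \eqref{eq:path} gives $\Rem_2g(Y)=\sum_j\int_0^1\Rem_1[\nabla g\,v](y)\,dt$. We have $|\nabla g\,v|\le\rho(B)^{p-2}|\nabla B\,v|$. By \eqref{eq:RD}, \eqref{eq:rho} and Lemma~\ref{lem:shift}, the $j$-th integrand has $L^{q/p}$ norm $O(\alpha_j\eta^2\bar\rho^{\,p-2})$. Sum using \eqref{eq:alpha}.
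\end{proof}

\begin{lemma}\label{lem:zeta}
Let $e$ be a unit vector, $K_r=\ip g{\psi_r'}$ and $\zeta(x)=\E[\ip Ge K_r(G+x)]$. Then
\[
\|\zeta(Y)-\zeta(0)-\nabla\zeta(0)Y\|_{Y,q/p}\lesssim\eta^2\big(\bar\rho^{\,p-1}+\sqrt J\,\bar\rho^{\,p-2}\big).
\]
\end{lemma}

\begin{proof}
Let $P$ be the projection onto the span of $e$ and $w_r$. Put $y_1=PY$ and $y_2=Y-y_1$. By \eqref{eq:HS}, both $|y_1|$ and $|A^{1/2}y_2|$ have $L^q$ norm $O(\eta)$. The remainder equals $I_1+I_2+I_{12}$, where
\[
I_i=\zeta(y_i)-\zeta(0)-\nabla\zeta(0)y_i,\qquad I_{12}=\zeta(y_1+y_2)-\zeta(y_1)-\zeta(y_2)+\zeta(0).
\]

\emph{The term $I_1$.} We have $\zeta(x)=\E[K_r(G)\ip{G-x}e\,\ell_x]$ and $\|K_r(G)\|_{p/(p-1)}\le\rho_0^{p-1}$. Thus $|I_1|\lesssim\rho_0^{p-1}|y_1|^2$ if $|y_1|\le1$. If $|y_1|>1$, then by \eqref{eq:rho} and H\"older's inequality each of the three terms of $I_1$ is $O(|y_1|(\rho_0+|y_1|)^{p-1})$. In both cases,
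\[
|I_1|\lesssim|y_1|^2(1+\rho_0)(\rho_0+|y_1|)^{p-2}.
\]
Hence $\|I_1\|_{Y,q/p}\lesssim\eta^2(\bar\rho^{\,p-1}+\bar\rho^{\,p-2})$.

\emph{The term $I_2$.} A shift by $y_2$ does not affect $\psi_r'$. For $u$ in the range of $P$, let $g_u(z)=g(u+(I-P)z)$. Conditioning on $PG$ gives
\[
|I_2|\le\E_G\big[\,|\ip Ge|\,|\Rem_2g_{PG}(y_2)|\,\big].
\]
The map $z\mapsto B(u+(I-P)z)$ is in standard form. So Lemma~\ref{lem:g} applies to $g_u$ and $y_2$, with $\rho_0$ replaced by $\rho_0(u)=\|\rho(B(u+(I-P)G))\|_p$. Since $\|\rho_0(PG)\|_p=\rho_0$, the inequalities of Minkowski and H\"older give $\|I_2\|_{Y,q/p}\lesssim\sqrt J\eta^2\bar\rho^{\,p-2}$.

\emph{The term $I_{12}$.} Put $\widetilde K(z)=K_r(z+y_2)-K_r(z)$. Since $\ip{w_r}{y_2}=0$, \eqref{eq:grad} gives
\[
|\widetilde K(z)|\le|g(z+y_2)-g(z)|\le|A^{1/2}y_2|\big(\rho(B(z))+|A^{1/2}y_2|\big)^{p-2}.
\]
By Gaussian integration by parts,
\[
I_{12}=\int_0^1\E_G\big[\big(\ip Ge\ip G{y_1}-\ip e{y_1}\big)\widetilde K(G+\tau y_1)\big]\,d\tau.
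\]
Therefore $|I_{12}|\lesssim|y_1|\,|A^{1/2}y_2|\,(\rho_0+|y_1|+|A^{1/2}y_2|)^{p-2}$, and $\|I_{12}\|_{Y,q/p}\lesssim\eta^2\bar\rho^{\,p-2}$.
\end{proof}

\subsection{Completion of the proof}
Let $R=h-h_3$ and $F=\Phi\circ B$. Along \eqref{eq:path}, the derivative in $t$ of $R(y)+\nabla R(y)(Y-y)$ is $\nabla^2R(y)[v,v']$. Since $R$ and $\nabla R$ vanish at zero,
\begin{equation}\label{eq:taylor}
R(Y)=\sum_{j=1}^J\int_0^1\Rem_2\phi(y)\,dt,\qquad\phi:=\nabla^2F[v,v'].
\end{equation}
Fix $j$ and $t$. The chain rule gives
\[
\phi=\nabla^2\Phi(B)[\nabla B\,v,\nabla B\,v']+\sum_r\mu_r\ip{w_r}v\ip{w_r}{v'}\ip g{\psi_r''}.
\]
Indices with $\bar Q_jw_r=0$ do not contribute. For the others, let $e_r=\bar Q_jw_r/|\bar Q_jw_r|$. Then
\[
|\bar Q_jw_r|\ip g{\psi_r''}=\partial_{e_r}K_r-\ip{\nabla g\,e_r}{\psi_r'}.
\]
Since $v$ and $v'$ lie in the range of $\bar Q_j$, we obtain $\phi=\phi_1-\phi_2+\phi_3$, where
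\begin{align*}
\phi_1&=\nabla^2\Phi(B)[\nabla B\,v,\nabla B\,v'],\\
\phi_2&=\sum_r\mu_r\ip{e_r}v\ip{e_r}{v'}\ip{\nabla g\,\bar Q_jw_r}{\psi_r'},\\
\phi_3&=\sum_r\mu_r\ip{w_r}v\ip{e_r}{v'}\,\partial_{e_r}K_r.
\end{align*}

For $\phi_1$, use \eqref{eq:RD}, \eqref{eq:rho}, Lemma~\ref{lem:shift}, and H\"older's inequality with $(p-2)/q+2/q+2/q=1$. This gives
\[
\E|\Rem_2\phi_1(y)|\lesssim\alpha_j\eta^4\bar\rho^{\,p-2}.
\]

For $\phi_2$, let $\Xi=(\sum_r\mu_r\ip{e_r}v^2\ip{e_r}{v'}^2)^{1/2}$. Minkowski's inequality in $L^{q/4}$ gives $\|\Xi\|_{Y,q/2}\le\eta^2$. The last bound in \eqref{eq:grad} gives $|\phi_2|\le\Lambda_j\Xi\,\rho(B)^{p-2}$. By \eqref{eq:R}, $|\Rem_2\phi_2(y)|\lesssim|y|^2\Lambda_j\Xi\,\varrho(y)^{p-2}$, and so
\[
\E|\Rem_2\phi_2(y)|\lesssim\alpha_j^2\eta^4\bar\rho^{\,p-2}.
\]

For $\phi_3$, the function $x\mapsto\E\,\partial_{e_r}K_r(G+x)$ is the function $\zeta$ of Lemma~\ref{lem:zeta} with $e=e_r$. Apply that lemma with $y$ in place of $Y$. We also have $\|\ip{w_r}v\|_{Y,q}\le\eta|Q_jw_r|$ and $\|\ip{e_r}{v'}\|_{Y,q}\le\eta$. H\"older's inequality with $1/q+1/q+p/q=1$, together with \eqref{eq:alpha}, gives
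\[
\E|\Rem_2\phi_3(y)|\lesssim\alpha_j\eta^4\big(\bar\rho^{\,p-1}+\sqrt J\,\bar\rho^{\,p-2}\big).
\]
Insert the three bounds in \eqref{eq:taylor} and sum over $j$ using \eqref{eq:alpha}.\qed

\section{Proof of Proposition~\ref{prop:three}}
We keep the notation of Appendix~\ref{app:four}. The identity on three-tensors is the sum over $j$ of
\[
\Pi_j^{\otimes3}-\Pi_{j-1}^{\otimes3}=Q_j\otimes\Pi_j\otimes\Pi_j+\Pi_{j-1}\otimes Q_j\otimes\Pi_j+\Pi_{j-1}\otimes\Pi_{j-1}\otimes Q_j.
\]
By symmetry and \eqref{eq:alpha}, it suffices to show $|\ip{T'}{\nabla^3h(0)}|\lesssim\alpha_j\rho_0^{p-1}$ for $T'=T[Q_j\cdot,\Pi\cdot,\Pi'\cdot]$ with $\Pi,\Pi'\in\{\Pi_{j-1},\Pi_j\}$.

Let $M(u)$ be the symmetric matrix of the quadratic form $z\mapsto T'[u,z,z]$. It is linear in $u$, has rank less than $2^j$, and satisfies $\|M(u)\|_\op\le|Q_ju|$. For each coordinate $B_c$ of $B$, put
\[
N_c(z)=M(\nabla B_c(z)),\qquad V_c(z)=z^\top N_c(z)z-\tr N_c(z),
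\]
and let $V=(V_c)_{c\le m}$. By \eqref{eq:grad} and \eqref{eq:alpha},
\begin{equation}\label{eq:N}
\sum_c\|N_c(z)\|_\HS^2\le\alpha_j^2,\qquad\sum_r\mu_r\|M(w_r)\|_\op\le\alpha_j.
\end{equation}
Two Gaussian integrations by parts give $\partial_i\partial_k\partial_lh(0)=\E[\partial_iF(G)(G_kG_l-\delta_{kl})]$, where subscripts on $G$ denote coordinates. Thus $\ip{T'}{\nabla^3h(0)}=\E\ip{g(G)}{V(G)}$. By H\"older's inequality, it remains to prove
\begin{equation}\label{eq:V}
\|V(G)\|_p\lesssim\alpha_j.
\end{equation}
This would follow from \eqref{eq:N} if the matrices $N_c(G)$ were independent of $G$. We handle the dependence with a multilinear form whose leading term reproduces $|V|^p$.

For symmetric matrices $M_1,\ldots,M_p$ and small $t\in\R^p$, let $M_t=\sum_it_iM_i$ and
\[
\mathcal L_t(z)=\det(I-2M_t)^{1/2}\exp(z^\top M_tz),\qquad\mathcal A(M_1,\ldots,M_p;z)=\partial_{t_1}\cdots\partial_{t_p}\mathcal L_t(z)\big|_{t=0}.
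\]
The form $\mathcal A$ is multilinear in the matrices. We need two of its properties.

First,
\[
\log\mathcal L_t(z)=z^\top M_tz-\tr M_t-\sum_{k\ge2}\frac{2^{k-1}}k\tr M_t^k .
\]
The trace of a product of at least two matrices is bounded by the product of their Hilbert--Schmidt norms. Writing $a_i=z^\top M_iz-\tr M_i$, we conclude that
\begin{equation}\label{eq:A1}
\Big|\mathcal A(M_1,\ldots,M_p;z)-\prod_{i=1}^pa_i\Big|\lesssim\sum_{I\subset\{1,\ldots,p\},\,|I|\ge2}\ \prod_{i\in I}\|M_i\|_\HS\prod_{i\notin I}|a_i|.
\end{equation}

Second, if $|b|\le1$ and $b(z)$ depends only on $Pz$ for an orthogonal projection $P$ of rank at most $p$, then
\begin{equation}\label{eq:A2}
\big|\E[b(G)\mathcal A(M_1,\ldots,M_p;G)]\big|\lesssim\prod_{i=1}^p\|M_i\|_\op.
\end{equation}
To see this, assume by multilinearity that $\|M_i\|_\op\le1$. The function $\mathcal L_t$ is the density of $N(0,(I-2M_t)^{-1})$ with respect to $N(0,I)$. So $\E[b(G)\mathcal L_t(G)]$ is the integral of $b$ against the centered Gaussian law on the range of $P$ with covariance $P(I-2M_t)^{-1}P$. At $t=0$ this covariance is the identity, and its derivatives of order at most $p$ are $O(1)$. The mixed derivative of its density is therefore the standard Gaussian density times a polynomial in at most $p$ variables, with degree and coefficients $O(1)$. This proves \eqref{eq:A2}.

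With $b_\rr$ as in \eqref{eq:b}, multilinearity gives, for every $z$,
\begin{align*}
\mathcal S(z)&:=\sum_{c_1,\ldots,c_{p/2}}\mathcal A\big(N_{c_1}(z),N_{c_1}(z),\ldots,N_{c_{p/2}}(z),N_{c_{p/2}}(z);z\big)\\
&\phantom{:}=\sum_\rr\mu_{r_1}\cdots\mu_{r_p}\,b_\rr(z)\,\mathcal A\big(M(w_{r_1}),\ldots,M(w_{r_p});z\big).
\end{align*}
The second expression, \eqref{eq:A2} and \eqref{eq:N} give $|\E\mathcal S(G)|\lesssim\alpha_j^p$. In the first expression, apply \eqref{eq:A1}, then the Cauchy--Schwarz inequality in each $c_i$, and then \eqref{eq:N}. This gives
\[
\big|\mathcal S(z)-|V(z)|^p\big|\lesssim\sum_{k=2}^p\alpha_j^k|V(z)|^{p-k}.
\]
Hence $\|V(G)\|_p^p\lesssim\sum_{k=2}^p\alpha_j^k\|V(G)\|_p^{p-k}$. Since $\|V(G)\|_p$ is finite, \eqref{eq:V} follows.\qed

\section{Proof of Proposition~\ref{prop:dual}}\label{app:dual}
\paragraph{A locally Lipschitz potential.} Couple $U$ and $V$ optimally. By Kantorovich duality \citep[Theorem 5.10]{Vi09}, the pair $(U,V)$ lies almost surely in a set $\Gamma$ with the following property. There are real functions $u,v$ on the two projections $\Gamma_1,\Gamma_2$ of $\Gamma$ such that $v(y)-u(x)\le|x-y|^p$ on $\Gamma_1\times\Gamma_2$, with equality on $\Gamma$. Define
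\[
f(z)=\inf_{x\in\Gamma_1}\{u(x)+2|z-x|^p\},\qquad\rho(z)=\W+\inf_{(x,y)\in\Gamma}\{|z-x|+|x-y|\}.
\]
The function $\rho$ is $1$-Lipschitz, $\|\rho(U)\|_p\le2\W$, and $\|\rho(V)\|_p\le3\W$.

Given $z$, choose $(x_0,y_0)\in\Gamma$ with $|z-x_0|+|x_0-y_0|\le\rho(z)$. For every $x\in\Gamma_1$,
\[
u(x)\ge v(y_0)-|x-y_0|^p\ge u(x_0)-(|z-x|+\rho(z))^p.
\]
If $x$ does at least as well as $x_0$ in the infimum defining $f(z)$, it follows that
\[
2|z-x|^p-(|z-x|+\rho(z))^p\le2\rho(z)^p,
\]
and so $|z-x|\lesssim\rho(z)$. Hence $f$ is finite, and it is Lipschitz with constant $O(\rho(z)^{p-1})$ on the ball of radius $\rho(z)$ about $z$. For $(x,y)\in\Gamma$ we have $f(x)\le u(x)$ and $f(y)\ge v(y)$. Therefore
\begin{equation}\label{eq:gap}
\E f(V)-\E f(U)\ge\W^p.
\end{equation}

\paragraph{Smoothing at the scale $\rho$.} For a $K$-Lipschitz function $\varphi$ and $\tau>0$, the regularization of \citet{LL86} is
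\[
\varphi^{K,\tau}(z)=\sup_{|y-z|\le\tau}\ \inf_{|x-y|\le2\tau}\Big\{\varphi(x)+\frac K{2\tau}|x-y|^2-\frac K\tau|y-z|^2\Big\}.
\]
The two constraints do not change its value. The function $\varphi^{K,\tau}$ is $K$-Lipschitz, differs from $\varphi$ by at most $K\tau/2$, and has a $(2K/\tau)$-Lipschitz gradient, in every dimension. Its value at $z$ uses $\varphi$ only within distance $3\tau$ of $z$. By Lipschitz extension, these properties therefore hold near $z$ whenever $\varphi$ is $K$-Lipschitz on the ball of radius $4\tau$ about $z$.

Fix $\varepsilon\in(0,1/16)$. For $i\in\mathbb Z$, let $f_i=f^{K,\tau}$ with $\tau=\varepsilon2^i$ and $K=C2^{i(p-1)}$, where $C$ is large enough in terms of $p$. On the open set $\{2^{i-2}<\rho<2^{i+2}\}$,
\begin{equation}\label{eq:fi}
|f_i-f|\lesssim\varepsilon\rho^p,\qquad|\nabla f_i|\lesssim\rho^{p-1},\qquad\|\nabla^2f_i\|_\op\lesssim\varepsilon^{-1}\rho^{p-2}\quad\text{a.e.}
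\end{equation}
Let $\chi$ be a fixed smooth function equal to $1$ on $(-\infty,5/4]$ and to $0$ on $[7/4,\infty)$. Put $\chi_i=\chi(2^{-i}\rho^{1,2^{i-1}})$. Then $\chi_i=1$ where $\rho\le2^i$, and $\chi_i=0$ where $\rho\ge2^{i+1}$. Moreover $|\nabla\chi_i|\lesssim2^{-i}$, and $\|\nabla^2\chi_i\|_\op\lesssim4^{-i}$ almost everywhere.

The functions $\chi_i-\chi_{i-1}$ sum to one and are supported in $\{2^{i-1}\le\rho\le2^{i+1}\}$. Set $\Phi_0=\sum_i(\chi_i-\chi_{i-1})f_i$. Near any point at most three indices are active, and if $l$ is one of them, then
\[
\Phi_0=f_l+\sum_i(\chi_i-\chi_{i-1})(f_i-f_l).
\]
The product rule shows that $\Phi_0$ satisfies the bounds \eqref{eq:fi} on all of $\R^m$.

Convolve $\Phi_0$ with a smooth probability density supported in the ball of radius $\varepsilon\W$. Since $\rho\ge\W$, the resulting smooth function $\Phi_1$ still satisfies \eqref{eq:fi}. By \eqref{eq:gap} and the bounds on $\|\rho(U)\|_p$ and $\|\rho(V)\|_p$,
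\[
\E\Phi_1(V)-\E\Phi_1(U)\ge(1-O(\varepsilon))\W^p.
\]
Choose $\varepsilon$, depending only on $p$, so that the right side is at least $\W^p/2$. Dividing $\Phi_1$ by a constant depending only on $p$ gives the required $\Phi$.\qed

\end{document}
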